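\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Global price equilibria with group network effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups of consumers who influence one another can protect the profits of two price setters against small price changes. What happens when a firm considers a large one? We study Bertrand duopolies with $g$ groups, and equilibria with profit for both firms in which consumers, near the posted prices, respond only to the price difference. For continuous positive network effects, a local equilibrium extends to a subgame-perfect one if and only if $2g$ explicit inequalities hold. For analytic effects of any sign and almost every product differentiation, the construction of Soeiro and Pinto, with weak second-order conditions, yields all local equilibrium prices and demands. For linear effects with a nonnegative invertible matrix, one inequality decides whether some group sizes support an equilibrium with locally continuous choices in which all groups split. On undirected and unweighted graphs without differentiation, the least number of groups is five for profit and six for unequal prices.
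\end{abstract}

\section{Introduction}

Two firms post prices, and consumers then choose between them. Consumers belong to groups, and the value of a product depends on how many members of each group buy it. We look for subgame-perfect equilibria in pure prices at which both firms earn a profit (SPE+). The main theorem of \citet{SP21} gives sufficient conditions for a \emph{local} SPE+. Some groups split between the firms, the implicit function theorem provides a demand curve, and first and second-order conditions rule out small deviations along it.

That theorem does not say whether its equilibria survive large deviations, nor whether there are others. The closest later work, \citet{SP23}, answers both questions for two groups of equal size, identical firms, locally continuous choices, and linear positive effects with an invertible matrix. The distinction between local and global matters. In the five-group graph of \citet{SP21}, with groups of size one, each firm charges $5$ and earns $12.5$. Yet a price just below $3$ wins the whole market in every second-stage equilibrium, and earns almost $15$.

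Our first goal is to answer both questions for any number of groups, any sizes and nonlinear effects (Theorem \ref{t:main}). The only restriction on consumers' coordination is that, near the equilibrium, choices depend on prices through their difference. This follows the payoff-relevance principle of \citet{MT01}. If network effects are continuous and positive, then $2g$ inequalities are necessary and sufficient for a local SPE+ to be global. If they are analytic, of any sign, the theorem of Soeiro and Pinto has a converse for almost every product differentiation. A short global test should not be expected when signs are mixed, since the question is then $\Pi_2^p$-hard even for linear effects.

Our second goal is to read the answer from the network. With linear effects, and sizes and differentiation left free, the local theory asks only that a slope $K$, computed from the influence matrix, be negative. We find the global counterpart (Theorem \ref{t:net}). When influences are nonnegative and all groups split, it is $K\nu<-1/2$, where $\nu$ measures the cohesion of the network. When only some groups split, and some group of each kind influences itself positively, $K<0$ is enough. A version of the first criterion holds for any number of identical firms sharing the market evenly.

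Take, for instance, undirected and unweighted graphs, as in \citet{BD09}.\footnote{They obtain profits from segmentation, under a monotonicity assumption on group demands that excludes the splits considered here. \citet{Ao18} studies competition on graphs with price discrimination.} \citet{SP21} report that five groups are needed and that, without differentiation, outcomes are symmetric. We prove that five is the exact threshold, for local and for global equilibria. Symmetry, however, can fail when one group does not split: six groups support an SPE+ with different prices.

To deter a large deviation, the results above let consumers coordinate against the firm that made it. One may prefer consumers who look only at the price difference at \emph{all} prices. For linear games with bounded nonnegative influences in which all groups split, we determine exactly which prices such consumers can support (Theorem \ref{t:rel}).

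Several tools are borrowed. Meeting a deviation with the worst continuation equilibrium is standard \citep{Ab88}. So are extremal equilibria under complementarities \citep{MR90} and their computation by lowering a price step by step \citep[Section 3.2]{Ch10}. The tangency of isoprofit curves behind Lemma \ref{l:price} is used by \citet{SP23} for continuous selections. Our measure of cohesion is in the spirit of \citet{Mo00}.

Section \ref{s:model} contains the model and the main theorem. Section \ref{s:dis} treats linear networks and examples, and Section \ref{s:conc} concludes. Two longer proofs are in the appendix.

\section{Model and main theorem}\label{s:model}

Firms $a$ and $b$ have no costs and post prices $p=(p_a,p_b)\ge0$. Every consumer then buys from one of them. Consumers form a continuum, divided into groups $\G\equiv\{1,\dots,g\}$ of sizes $m_i>0$, with $M\equiv\one\cdot m$. A consumption profile is a vector $x$ in the box $[0,m]$, where $x_i$ is the mass of group $i$ that buys from $a$. Demands are $D_a\equiv\one\cdot x$ and $D_b\equiv M-D_a$. Group $i$ \emph{splits} if $0<x_i<m_i$, and $S$ denotes the set of such groups. For a vector $y$ and $T\subseteq\G$, the vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere.

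Before prices, the advantage of $a$ over $b$ for a member of group $i$ is $v_i(x)$, where $v:[0,m]\to\mathbb{R}^g$ is continuous. Network effects are \emph{positive} if every $v_i$ is nondecreasing in every coordinate. Product differentiation adds a constant vector $\tau$ to $v$.

\subsection{Equilibrium characterization (SPE)}

The set $Q(\delta)$ of second-stage equilibria at price difference $\delta=p_a-p_b$ consists of the profiles such that, for all $i$,
\[
x_i>0\ \Rightarrow\ v_i(x)\ge\delta,\qquad x_i<m_i\ \Rightarrow\ v_i(x)\le\delta .
\]
If the choices of some groups are fixed, we can always \emph{complete} the profile so that all other groups satisfy these conditions. To see this, apply Brouwer's theorem to the map that sends each free coordinate $x_i$ to the point of $[0,m_i]$ nearest to $x_i+v_i(x)-\delta$. In particular $Q(\delta)\neq\emptyset$. The graph of $Q$ is closed.

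A \emph{plan} assigns to every price pair a second-stage equilibrium. Prices and a plan form an \emph{SPE+} if both profits are positive and no firm gains by changing its price. They form a \emph{local SPE+} if this holds for all sufficiently small changes.

\begin{definition}
A plan is \emph{relative} if it depends only on $p_a-p_b$. An SPE+, local or not, is \emph{coherent} if its plan is relative on a neighborhood of the equilibrium prices.
\end{definition}

Coherence does not require continuity. Below, an \emph{outcome} is a pair $(p,x)$ with positive prices, positive demands and $x\in Q(\delta)$, where $\delta\equiv p_a-p_b$.

\subsection{Results (SPE+)}

Under a relative plan, a rise of $t$ by firm $a$ and a cut of $t$ by firm $b$ receive the same response, which must therefore deter both.

\begin{definition}
An outcome is \emph{balanced} if for every $t$ near $0$ there is $x(t)\in Q(\delta+t)$ whose demand $D(t)\equiv\one\cdot x(t)$ satisfies
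\begin{equation}\label{e:bal}
(p_a+t)D(t)\le p_aD_a,\qquad (p_b-t)(M-D(t))\le p_bD_b .
\end{equation}
\end{definition}

\begin{lemma}\label{l:price}
At a balanced outcome, $D_a/p_a=D_b/p_b\equiv\kappa$ and $D(t)=D_a-\kappa t+O(t^2)$.
\end{lemma}
\begin{proof}
For $-p_a<t<p_b$, condition \eqref{e:bal} reads
\begin{equation}\label{e:LU}
L(t)\equiv D_a-\frac{tD_b}{p_b-t}\ \le\ D(t)\ \le\ D_a-\frac{tD_a}{p_a+t}\equiv U(t).
\end{equation}
Subtract $D_a$, divide by $t$, and let $t\to0$ from each side. This gives the equality, and the expansion then follows from \eqref{e:LU}.
\end{proof}

We now recall the construction of \citet{SP21}. Let $v$ be $C^2$. Call $x\in Q(\delta)$ a \emph{regular split} if $S\ne\emptyset$, no group outside $S$ is indifferent, and $J\equiv[\partial v_i/\partial x_{i'}]_{i,i'\in S}$ is invertible. By the implicit function theorem, the second-stage equilibria near $(x,\delta)$ form a single $C^2$ curve $(x(t),\delta+t)$. Let $k\equiv J^{-1}\one$, and let $H_i$ be the Hessian of $v_i$ in the coordinates of $S$. Differentiating $v_i(x(t))=\delta+t$, $i\in S$, gives\footnote{In \citet{SP21} the formula for the second derivative is printed without the minus sign that its derivation produces.}
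\[
K\equiv D'(0)=\one\cdot k,\qquad R\equiv D''(0)=-\one\cdot J^{-1}\big(k^{\top}H_ik\big)_{i\in S}.
\]
The split is \emph{realizable} if $K<0$ and
\begin{equation}\label{e:soc}
2K^2-D_aR>0,\qquad 2K^2+D_bR>0 .
\end{equation}
It is \emph{weakly realizable} if $K<0$ and \eqref{e:soc} holds with $\ge$. Its candidate prices are $\psi(x)\equiv(D_a,D_b)/(-K)$.

For large deviations, we let firm $a$ recruit groups one at a time, starting with no customers. Put $C_0\equiv\emptyset$. For $l=1,\dots,g$, let
\[
\theta_l\equiv\max_{i\notin C_{l-1}}v_i(m_{C_{l-1}}),\qquad C_l\equiv C_{l-1}\cup\{i_l\},
\]
where $i_l$ is any maximizer. Define $c^a_l\equiv\min\{\theta_1,\dots,\theta_l\}$ and $M^a_l\equiv\one\cdot m_{C_l}$. Define $c^b_l$ and $M^b_l$ in the same way from the advantage of $b$, namely $y\mapsto-v(m-y)$. These numbers do not depend on prices, and computing them takes $2g$ evaluations of $v$.

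\begin{definition}
An outcome is \emph{secure} if, for $l=1,\dots,g$,
\begin{equation}\label{e:sec}
(p_b+c^a_l)M^a_l\le p_aD_a,\qquad (p_a+c^b_l)M^b_l\le p_bD_b .
\end{equation}
\end{definition}

\begin{theorem}\label{t:main}
Let $v$ be continuous.
\begin{enumerate}
\item An outcome arises in a coherent local SPE+ if and only if it is balanced. If $v$ is $C^2$, this includes every outcome $(\psi(x),x)$ with $x$ a realizable regular split.
\item If network effects are positive, an outcome arises in a coherent SPE+ if and only if it is balanced and secure. In that case any coherent local SPE+ with this outcome extends to an SPE+, with its plan unchanged near $p$.
\item Let $v$ be real analytic on a neighborhood of $[0,m]$. For Lebesgue almost every $\tau\in\mathbb{R}^g$, the following holds in the game $v+\tau$. Prices $p$ and demands $(D_a,D_b)$ arise in a coherent local SPE+ if and only if some weakly realizable regular split $x\in Q(p_a-p_b)$ has these demands and satisfies $p=\psi(x)$.
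\end{enumerate}
\end{theorem}

The second sentence of part 1 is the theorem of \citet{SP21}. Part 2 says exactly when its conclusion is global, and part 3 is its converse. Note that \eqref{e:sec} involves the outcome only through prices and demands. So, for analytic positive effects and almost every $\tau$, parts 2 and 3 together give the prices and demands of all coherent SPE+.

\begin{proof}
\emph{Part 1.} In a coherent local SPE+, the response to the price difference $\delta+t$ satisfies \eqref{e:bal}. Conversely, given a balanced outcome, set $x(0)=x$ and answer every price pair near $p$ with difference $\delta+t$ by $x(t)$. At an outcome $(\psi(x),x)$ with $x$ regular, consider the two left-hand sides in \eqref{e:bal} along the curve. Their first derivatives vanish at $0$, and their second derivatives there are
\begin{equation}\label{e:second}
(2K^2-D_aR)/K\quad\text{and}\quad(2K^2+D_bR)/K .
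\end{equation}
Both are negative if $x$ is realizable.

\emph{Part 2.} Fix a price difference $\delta'$, and let $l$ be the number of indices $r$ with $c^a_r>\delta'$. We claim that $m_{C_l}$ is the least element of $Q(\delta')$. If $x'\in Q(\delta')$, $r\le l$ and $x'\ge m_{C_{r-1}}$, then $v_{i_r}(x')\ge\theta_r>\delta'$, so $x'\ge m_{C_r}$. By induction, $x'\ge m_{C_l}$. At $m_{C_l}$ itself, the groups in $C_l$ strictly prefer $a$, by the same inequality. If $l<g$, then $\theta_{l+1}\le\delta'$, so all other groups weakly prefer $b$. This proves the claim.

Suppose that $(p_b+c^a_l)M^a_l>p_aD_a$ for some $l$. A price slightly below $p_b+c^a_l$ is then positive and, by the claim, sells at least $M^a_l$ under every plan. This is a profitable deviation. The same applies to $b$, so every SPE+ outcome is secure.

Conversely, take a coherent local SPE+ with a secure outcome, and keep its plan on a small square around $p$. At a pair $(p_a',p_b)$ outside the square, use the least equilibrium $m_{C_l}$. Either $l=0$ and firm $a$ sells nothing, or $p_a'<p_b+c^a_l$ and its profit is less than $(p_b+c^a_l)M^a_l\le p_aD_a$. Treat deviations by $b$ symmetrically, and use any second-stage equilibrium at the remaining price pairs.

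Part 3 is proved in Appendix \ref{a:gen}.
\end{proof}

\begin{example}[No regular split]
Let $m=(1,1)$ and $v_1=v_2=x_1-\frac12$. No split is regular. Still, for any $\kappa>0$, the curve $x(t)=(\frac12+t,\frac12-(1+\kappa)t)$ balances the outcome with both prices equal to $1/\kappa$. Here $c^j_1=c^j_2=-\frac12$, so this outcome arises in a coherent SPE+ exactly when the price is at most $1$. Thus the exceptional set in part 3 cannot be dropped, and part 2 still applies on it.
\end{example}

Without positivity, no test that runs in polynomial time can replace \eqref{e:sec}, unless $\mathrm{P}=\mathrm{NP}$.\footnote{\citet{Ch10} find a related contrast for a monopolist: negative influences make it PPAD-hard to compute a consumer equilibrium.} The proof is in Appendix \ref{a:hard}.

\begin{proposition}\label{p:hard}
Given an affine $v$ with coefficients of either sign, and an outcome $(\psi(x),x)$ with $x$ a realizable regular split, all with rational data, it is $\Pi_2^p$-hard to decide whether the outcome arises in a coherent SPE+.
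\end{proposition}

\section{Discussion and examples}\label{s:dis}

Theorem \ref{t:main} tests a given game. We now ask: $(i)$ which networks can support a global equilibrium? $(ii)$ which prices remain possible if the plan must be relative everywhere? We work with the multilinear games of \citet{SP21}, written as
\[
v(x)=W(x-m/2)+\tau,\qquad W=(w_{ii'}).
\]
If each product $j$, bought by the masses $d^j$, is worth $(Ad^j)_i$ to group $i$, then $W=2A$ and $\tau=0$. At a regular split, $J$ is the principal submatrix $W_S$. Hence $R=0$, and $K=\one\cdot W_S^{-1}\one$ depends only on $S$.

Call an SPE+ \emph{regular} if its split is regular and its plan is continuous at $p$. Near $p$ the plan then follows the curve $x(t)$, so the equilibrium is coherent and $K=-\kappa<0$ by Lemma \ref{l:price}. At any balanced outcome, put
\[
h\equiv p_bD_a/M=p_aD_b/M,\qquad\text{so that}\qquad (p_j-h)M=p_jD_j .
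\]
A price cut of $h$ or more never pays. A smaller cut pays if it wins the whole market.

\subsection{(i) Sustainable splits}

\subsubsection{Multilinear case}

Given $W$, call a nonempty $S\subseteq\G$ \emph{sustainable} if, for some $m$ and $\tau$, there is a regular SPE+ in which exactly the groups in $S$ split. Define the \emph{cohesion} of the network by
\[
\nu(W)\equiv\max_{\pi}\ \min_{i:\,\pi_i>0}(W\pi)_i,
\]
where $\pi$ ranges over probability vectors. The maximum exists because the inner minimum is upper semicontinuous. Cohesion is the largest network benefit that a unit mass of consumers can guarantee to all of its own members.

\begin{lemma}\label{l:coh}
Let $W$ be nonnegative and invertible. Then $\nu(W)>0$. If also $\one\cdot W^{-1}\one<0$, then for every $y$ with positive coordinates,
\[
\max_{T\neq\emptyset}\ \min_{i\in T}(Wy_T)_i<\nu(W)\,\one\cdot y .
\]
\end{lemma}
\begin{proof}
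No row of $W$ vanishes, so the uniform $\pi$ shows that $\nu>0$. For $T\ne\G$, the minimum is at most $\nu\,\one\cdot y_T<\nu\,\one\cdot y$. For $T=\G$, the vector $y'=y+\varepsilon W^{-1}\one$ is positive for small $\varepsilon>0$, and $\min_i(Wy)_i<\min_i(Wy')_i\le\nu\,\one\cdot y'<\nu\,\one\cdot y$.
\end{proof}

\begin{theorem}\label{t:net}
Let $S\ne\emptyset$, let $W_S$ be invertible, and let $K=\one\cdot W_S^{-1}\one$.
\begin{enumerate}
\item Suppose that $S=\G$ and $W$ is nonnegative, and let $0<s<1$. There are $m$ and $\tau$ with a regular SPE+ in which all groups split and $D_a/M=s$ if and only if
\[
\max\{s,1-s\}<-K\,\nu(W).
\]
In particular, $\G$ is sustainable if and only if $K\nu(W)<-\frac12$, and then one can take $\tau=0$.
\item Suppose that $w_{ii}>0$ for some $i\in S$ and for some $i\notin S$. The other entries may have any sign. Then $S$ is sustainable if and only if $K<0$.
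\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1, necessity.} If $b$ cuts its price by $t\in(0,h)$, the plan must select some $x'\neq0$. Let $T$ be its support. Since $v(x)=\delta\one$ and $x'-x\le(m-x)_T$, every $i\in T$ has
\[
t\le v_i(x')-v_i(x)\le\big(W(m-x)_T\big)_i .
\]
Let $t\to h$ and apply Lemma \ref{l:coh} with $y=m-x$. We get $h<\nu D_b$. As $h=sD_b/\kappa$, this says $s<\kappa\nu$. Cuts by $a$ give $1-s<\kappa\nu$.

\emph{Part 1, sufficiency.} Put $\kappa=-K>0$, and let $\pi$ attain $\nu$, with support $T$. Take $m=(1-\varepsilon)\pi+\varepsilon\one/g$, $x=sm$ and $p=(s,1-s)/\kappa$. Choose $\tau$ so that $v(x)=\delta\one$; when $s=\frac12$ this gives $\tau=0$. By Theorem \ref{t:main}, the curve through $x$ deters small deviations. It remains to find a deterring equilibrium for each other deviation.

If $b$ raises its price, the profile $m$ is an equilibrium, because $W(m-x)\ge0$. If $b$ cuts its price by $t<h$, fix the groups in $T$ at $a$ and complete the profile to $x'$. Then $x'-x=(1-s)\pi+O(\varepsilon)$. So, for $i\in T$ and small $\varepsilon$,
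\[
v_i(x')-\delta\ge(1-s)\nu-O(\varepsilon)>s(1-s)/\kappa=h .
\]
Thus $x'\in Q(\delta+t)$, and $b$ sells at most $\varepsilon<1-s$. Larger cuts never pay. Firm $a$ is treated symmetrically.

\emph{Part 2.} Necessity was noted above. Let $\kappa=-K>0$, and label the groups so that $1\notin S$, $2\in S$ and $w_{11},w_{22}>0$. Take $m_1=1$, $m_2=\varepsilon$, and all other sizes equal to $\varepsilon^2$. Let $x_1=1$ and $x_2=\varepsilon^2$. Let the other groups in $S$ split in half, and put the remaining groups at $b$. Set $p=\psi(x)$. Choose $\tau$ so that $v_i(x)-\delta$ equals $0$ on $S$, equals $w_{11}/2$ for $i=1$, and equals $-\varepsilon$ otherwise. This is a realizable regular split, with
\[
p_b=\varepsilon/\kappa+O(\varepsilon^2),\qquad p_bD_b=\varepsilon^2/\kappa+O(\varepsilon^3),\qquad p_aD_a\ge1/\kappa,\qquad h=O(\varepsilon).
\]
The constants in these and the following estimates depend only on $W$.

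Let $a$ move to $p_a+t$. We may assume $t>-h$. Fix group $1$ at $b$ and complete the profile. This is an equilibrium, since $v_1-\delta=-w_{11}/2+O(\varepsilon)<t$. Firm $a$ sells $O(\varepsilon)$, and sells nothing unless $t\le\max_i(v_i-\delta)=O(1)$. Its profit is $O(\varepsilon)$.

Let $b$ move to $p_b-t$, so that $t\le p_b$. Fix group $1$ at $a$, which is optimal since $v_1-\delta=w_{11}/2+O(\varepsilon)>t$. If $t\ge w_{22}\varepsilon/2$, any completion gives $b$ at most
\[
(p_b-w_{22}\varepsilon/2)(\varepsilon+O(\varepsilon^2))=p_bD_b-w_{22}\varepsilon^2/2+O(\varepsilon^3).
\]
If $t<w_{22}\varepsilon/2$, fix group $2$ at $a$ as well, which is optimal since $v_2-\delta=w_{22}\varepsilon+O(\varepsilon^2)>t$. After completion, $b$ sells $O(\varepsilon^2)$. The remaining groups have $v_i-\delta=O(\varepsilon)$, so $b$ sells nothing unless its price is $O(\varepsilon)$. Its profit is $O(\varepsilon^3)$. For small $\varepsilon$, no deviation pays.
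\end{proof}

The equilibrium built in part 2 is very unequal. A large group that strictly prefers $a$ cannot be bought by the small firm, but would follow its own members if they left. When all groups split, none has such a strict preference.

\subsubsection{More than two firms}

Let $n\ge2$ identical firms compete, with payoff $(Ad^j)_i-p_j$ for a member of group $i$ who buys from $j$. An SPE+ now requires a positive profit for every firm.

\begin{proposition}\label{p:n}
Let $A$ be nonnegative and invertible, and let $\chi\equiv-\one\cdot A^{-1}\one$. There are group sizes for which the division $d^j=m/n$ arises in an SPE+, with a plan continuous at the equilibrium prices, if and only if $n\chi\,\nu(A)>1$.
\end{proposition}
\begin{proof}
At this division, indifference forces a common price $p$. Near it, every group uses every firm, so $d^j=m/n+(p_j-\bar p)A^{-1}\one$, where $\bar p$ is the average price. Demand is linear in own price, with slope $-\chi(n-1)/n$. Hence there is a local SPE+ exactly when $\chi>0$ and $p=M/((n-1)\chi)$. The critical cut is now $h=p(1-1/n)=M/(n\chi)$.

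In an SPE+, a cut $t<h$ by firm $j$ leaves some rival $j'$ with $d^{j'}\ne0$. On the support $T$ of $d^{j'}$ we have $t\le(A(d^{j'}-d^j))_i\le(Am_T)_i$. Lemma \ref{l:coh} gives $h<\nu(A)M$, which is the stated inequality.

Conversely, choose $\pi$, $T$ and $m$ as in the proof of Theorem \ref{t:net}, so that $M=1$ and $h<\nu(A)$. If $j$ raises its price, send everyone to one rival $j'$. If $j$ cuts by $t<h$, fix $T$ at $j'$ and complete the profile using only $j$ and $j'$. For the groups in $T$, the advantage of $j'$ over $j$ is at least $\nu(A)-O(\varepsilon)>h$, and nobody prefers an empty rival to $j'$. This is an equilibrium in which $j$ sells at most $\varepsilon<1/n$. Use these responses outside a small neighborhood of the equilibrium prices.
\end{proof}

So every such network with $\chi>0$ supports a global equilibrium, for suitable sizes, once there are enough firms.

\subsubsection{Graphs}

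Let $A$ be the adjacency matrix of an undirected graph, with loops allowed, and let $W=2A$. If there is a loop, then $\nu(A)=1$. In general, $\nu(A)=\max_\pi\pi^{\top}A\pi$. Indeed, a minimum is at most an average, and at a maximizer of $\pi^{\top}A\pi$ the vector $A\pi$ is constant on the support. For a graph without loops, this maximum is $1-1/\omega$, where $\omega$ is the size of a largest clique \citep{MS65}. Thus, for invertible $A$, the set $\G$ is sustainable exactly when $\chi>\frac12$ if there is a loop, and exactly when $\chi(1-1/\omega)>\frac12$ if there is none.

\begin{example}[Double stars]
Join two centers, attach $\ell\ge3$ leaves to each, and put a loop at every vertex. The matrix is invertible, and $A^{-1}\one$ equals $-1/(\ell-2)$ at leaves and $(\ell-1)/(\ell-2)$ at centers. So $\chi=2/(\ell-2)$, and splitting all groups in half gives a local SPE+ for all $\ell$ and all sizes when $\tau=0$. However, $\G$ is sustainable only for $\ell=3,4,5$. With $n$ firms, the condition in Proposition \ref{p:n} is $\ell<2n+2$.
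\end{example}

\begin{example}[Unequal prices]\label{ex:six}
The graph of \citet{SP21} has edges $13$, $25$, $35$, $45$ and loops at $2,3,4,5$. Here $A^{-1}\one=(-2,-1,1,-1,2)$, so $\chi=1$ and $\G$ is sustainable with $\tau=0$. Unit sizes do not work: they give $c^a_5=-2$ and the deviation described in the introduction.

Add an isolated sixth vertex with a loop, keep $\tau=0$, and take
\[
m=(6,4,4,4,20,3),\qquad x=(1,1,3,1,12,3),\qquad p=(42,40).
\]
Then $v(x)=(2,2,2,2,2,3)$, $K=-\frac12$ and $(D_a,D_b)=(21,20)$. So $x\in Q(2)$ is a realizable regular split and $p=\psi(x)$. Either firm can recruit in the order $6,1,3,5,2,4$, which gives
\[
c^j=(-3,-4,-18,-24,-24,-24),\qquad M^j=(3,9,13,33,37,41).
\]
The largest left-hand sides in \eqref{e:sec} are $656$ for $a$ and $738$ for $b$, against profits of $882$ and $800$. The outcome arises in a regular SPE+.
\end{example}

\begin{proposition}
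Consider duopolies on undirected and unweighted graphs with $\tau=0$. A coherent local SPE+ requires $g\ge5$, and one with $p_a\ne p_b$ requires $g\ge6$. Both bounds are attained by regular SPE+.
\end{proposition}
\begin{proof}
Example \ref{ex:six} shows attainment. Given a balanced outcome, choose $t_r\downarrow0$ such that the profiles $x(t_r)$ have the same splitting set $S$, agree outside $S$, and converge to some $\bar x$. Then $\one\cdot\bar x=D_a$ and $v_i(\bar x)=\delta$ on $S$. The vector $z=2(x(t_1)-\bar x)/t_1$ vanishes outside $S$, satisfies $(Az)_i=1$ on $S$, and has $\one\cdot z<0$ by \eqref{e:LU}.

Restrict the graph to the support of $z$, and let $P$ and $N$ be the vertices where $z$ is positive and negative. Every vertex has a neighbor in $P$, counting loops. No vertex $i$ is adjacent to all of $N$, since otherwise $\one\cdot z\ge(Az)_i=1$. These two facts give $|P|\ge2$ and $|N|\ge2$.

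Suppose that $P=\{1,2\}$ and $N=\{3,4\}$. By the same facts, after relabeling, the edges between $P$ and $N$ are exactly $13$ and $24$. If $34$ is an edge, or both $3$ and $4$ have loops, then rows $3$ and $4$ add up to $\one\cdot z=2$. If $12$ is not an edge, then $1$ and $2$ have loops, and their rows add up to $\one\cdot z=2$. In the remaining case $12$ is an edge, $34$ is not, and, say, $4$ has no loop. Row $4$ gives $z_2=1$. Row $1$ then forces a loop at $1$ and $z_1+z_3=0$. By row $3$, vertex $3$ has no loop, so the same argument gives $z_2+z_4=0$. Every case contradicts $\one\cdot z<0$. Hence $|S|\ge5$.

If $g=5$, then $Az=\one$ and $A(2\bar x-m)=\delta\one$. Multiplying the second equation by $z^{\top}$ gives $D_a-D_b=\delta\,\one\cdot z$. Lemma \ref{l:price} gives $D_a-D_b=\kappa\delta$. Since $\one\cdot z<0<\kappa$, we get $\delta=0$.
\end{proof}

\subsection{(ii) Relative plans}

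By the argument for part 1 of Theorem \ref{t:main}, an outcome arises in an SPE+ with a relative plan if and only if \eqref{e:bal} has a solution in $Q(\delta+t)$ for every real $t$. Consumers then never take into account which firm moved. Positive network effects can still support profits, within an exact range.

\begin{theorem}\label{t:rel}
Fix $w>0$ and positive prices $p$, and let $s_j\equiv p_j/(p_a+p_b)$. Consider all multilinear games with $M=1$ and entries of $W$ in $[0,w]$, with any $g$, $m$ and $\tau$. One of them has an SPE+ at prices $p$, with a relative plan and all groups splitting, if and only if
\[
p_a(1+s_a)<w\qquad\text{and}\qquad p_b(1+s_b)<w .
\]
In that case the equilibrium can be chosen regular.
\end{theorem}

The dearer firm has $s_j\ge\frac12$, so the supremum of such prices is $2w/3$. Local equilibria obey no bound at all. For instance, the matrix with rows $(\frac12,0)$ and $(1,\frac1{2+\kappa})$ has $K=-\kappa$, and gives the local price $1/(2\kappa)$ for any $\kappa>0$.

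\begin{proof}
Rescale so that $w=1$. Lemma \ref{l:price} requires $D_j=s_j$. With these demands, $\kappa=1/(p_a+p_b)$ and $h=s_ap_b=s_bp_a$, and the bounds in \eqref{e:LU} satisfy $U(h)=s_a/(1+s_b)$ and $1-L(-h)=s_b/(1+s_a)$. So the stated condition is equivalent to
\begin{equation}\label{e:h}
h<\min\{U(h),\,1-L(-h)\}.
\end{equation}

\emph{Necessity.} For $0<t<h$, some group $i$ has $x_i(t)>0$. Hence
\[
t\le\big(W(x(t)-x)\big)_i\le\sum_{i'}\big(x_{i'}(t)-x_{i'}\big)^+\le U(t)-\min_{i'}x_{i'},
\]
where the last step uses that at least one term of the sum is positive. Letting $t\to h$ gives $h<U(h)$. The other inequality is symmetric.

\emph{Sufficiency.} Choose $\beta<\mu$ strictly between the two sides of \eqref{e:h}. Then $\mu<s_a<1-\mu$. On $[-h,h]$, both $L$ and $U$ are strictly decreasing, and $L(t)<s_a-\kappa t<U(t)$ for $t\ne0$. Hence there is a continuous, strictly decreasing $f$ on $[-\beta,\beta]$ with
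\[
f(-\beta)=1-\mu,\qquad f(\beta)=\mu,\qquad L(t)<f(t)<U(t)\ \text{ for }0<|t|\le h .
\]
To obtain it, take a convex combination of $L$ and $U$ that is close to $U$ on $[0,h]$, take another that is close to $L$ on $[-h,0]$, and extend linearly.

The game has two groups of leaders, $1$ and $2$, each of size $\mu$, and many groups of followers. Cut $[-\beta,\beta]$ into equal intervals. To each interval corresponds a follower group $i$, whose size $m_i$ is the fall of $f$ over that interval. Let $u_i$ be the midpoint of the interval. Define
\[
x_1=\mu-\beta,\quad x_2=\beta,\quad x_i=\frac{s_a-\mu}{1-2\mu}\,m_i,\qquad k_1=k_2=1,\quad k_i=-\frac{2+\kappa}{1-2\mu}\,m_i .
\]
The nonzero entries of $W$ are $w_{11}=w_{22}=1$ and, for each follower,
\[
w_{i1}=\frac{1+u_i/\beta}{2}+\varepsilon|k_i|,\qquad w_{i2}=\frac{1-u_i/\beta}{2},\qquad w_{ii}=\varepsilon .
\]
Given the intervals, these lie in $[0,1]$ for small $\varepsilon>0$. The matrix is triangular and invertible, with $Wk=\one$ and $\one\cdot k=-\kappa$. All groups split at $x$, and $\one\cdot x=s_a$. Choose $\tau$ so that $v(x)=\delta\one$. We solve \eqref{e:bal} in three ranges of $t$.

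There is $t_0\in(0,h)$, independent of the intervals and of $\varepsilon$, such that $x+tk\in[0,m]$ for $|t|\le t_0$. In this range use $x+tk$. It belongs to $Q(\delta+t)$ and has demand $s_a-\kappa t$.

For $t_0<|t|\le h$, fix group $1$ at $a$ and group $2$ at $b$, and complete the profile. Then $v_1-\delta=\beta>t>-\beta=v_2-\delta$, so this is an equilibrium. Each follower has $|v_i-\delta-u_i|\le(3+\kappa)\varepsilon$. Therefore demand tends to $f(t)$, uniformly in $t$, as $\varepsilon$ and the length of the intervals tend to $0$. On the compact set $t_0\le|t|\le h$, the function $f$ stays a positive distance from $L$ and $U$. So \eqref{e:LU} holds once the intervals are short and $\varepsilon$ is small.

For $t>h$ use the profile $0$, and for $t<-h$ use $m$. These are equilibria because $W$ is nonnegative, and they satisfy \eqref{e:bal} by the definition of $h$.
\end{proof}

\section{Conclusion}\label{s:conc}

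At a regular split, the interaction among the groups that split sets the prices. Under positive network effects, those prices survive only if enough consumers can hold together against a price cut. The first effect is measured by $K$. The second is measured by the inequalities \eqref{e:sec} in a given game, and by cohesion when effects are linear, all groups split and sizes are free. Group sizes do not enter $K$ in linear games, but they can decide whether a local equilibrium is global.

We have kept the assumptions of mandatory consumption and zero costs, and we have described equilibria without modeling how consumers reach them. Theorem \ref{t:net} does not cover total splits with influences of both signs, or partial splits without the two positive diagonal entries. Theorem \ref{t:rel} does not cover partial splits. We leave these cases open.

\appendix

\section{Proof of Theorem \ref{t:main}, part 3}\label{a:gen}

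Let $v$ be analytic on an open set $\Omega\supset[0,m]$. A \emph{face} is given by a set $S\subseteq\G$ and a value $x_i\in\{0,m_i\}$ for each $i\notin S$. Let $F$ be the set of points of $\Omega$ with these values. By Sard's theorem, almost every $\tau$ has the following property: for every face and every nonempty $T\supseteq S$, the vector $(\tau_i)_{i\in T}$ is a regular value of
\[
F\times\mathbb{R}\to\mathbb{R}^{T},\qquad(x,\delta)\mapsto(\delta-v_i(x))_{i\in T}.
\]
Fix such a $\tau$. We prove the equivalence in the game $v+\tau+c\one$ for all but countably many $c\in\mathbb{R}$. The second-stage equilibria of that game at $\delta+c$ are those of $v+\tau$ at $\delta$, so we work with the latter.

\emph{Exceptional points.} For $T\supsetneq S$, the preimage of the regular value is discrete. Hence only countably many equilibria $(x,\delta)$ have an indifferent group that does not split. For $T=S\neq\emptyset$, the preimage is an embedded analytic curve with countably many components. Its tangent line is the kernel of $[J,-\one]$, so $d\delta\ne0$ exactly where $J$ is invertible.

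Consider a component on which $\delta$ is not constant, and put $D=\one\cdot x$. The functions $K=dD/d\delta$ and $R=d^2D/d\delta^2$ are meromorphic in a local parameter, and agree with the earlier definitions at regular splits. Call a point of the component \emph{exceptional} if one of the following holds:
\begin{itemize}
\item $d\delta=0$ there;
\item it is an equilibrium with an indifferent group that does not split;
\item it is an isolated zero of $2K^2-DR$ or of $2K^2+(M-D)R$.
\end{itemize}
Over all faces and components there are countably many exceptional points. At each one where $K$ is finite and nonzero, exactly one $c$ solves
\begin{equation}\label{e:c}
\delta+c=(M-2D)/K .
\end{equation}
Fix any $c$ outside this countable set of solutions.

\emph{Necessity.} Take a balanced outcome of $v+\tau+c\one$, and put $\delta_0=p_a-p_b-c$. Choose $t_r\downarrow0$ such that the profiles $x(t_r)$ have the same splitting set $S$, agree outside $S$, and converge to some $\bar x$. Then $\bar x$ is a second-stage equilibrium at prices $p$, with demand $D_a$. Since $D(t_r)<D_a$, we have $S\ne\emptyset$.

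For large $r$, the points $(x(t_r),\delta_0+t_r)$ lie on the component through $(\bar x,\delta_0)$ of the curve of this face. So $\delta$ is not constant on that component. By Lemma \ref{l:price}, $(D-D_a)/(\delta-\delta_0)\to-\kappa\neq0$ along these points. The analytic functions $D-D_a$ and $\delta-\delta_0$ therefore vanish to the same order at $(\bar x,\delta_0)$, and $K=-\kappa$ there. As $p=(D_a,D_b)/\kappa$, equation \eqref{e:c} holds, so the point is not exceptional.

The groups in $S$ are indifferent at $\bar x$. It follows that they split, that no other group is indifferent, and that $J$ is invertible. Thus $\bar x$ is a regular split, $p=\psi(\bar x)$, and the $x(t_r)$ eventually lie on its curve. By \eqref{e:bal} at $t_r$, neither number in \eqref{e:second} is positive. So $\bar x$ is weakly realizable.

\emph{Sufficiency.} A weakly realizable regular split $x$ that is an equilibrium at prices $\psi(x)$ satisfies \eqref{e:c}, so it is not exceptional. Hence $2K^2-DR$ is either positive at $x$ or identically zero on the curve near $x$. In the first case, the profit of $a$ has a strict local maximum by \eqref{e:second}. In the second, $(1/D)''=(2K^2-DR)/D^3=0$. Then $1/D(t)=(p_a+t)/(p_aD_a)$, and the profit of $a$ is locally constant. The same argument with $1/(M-D)$ applies to $b$. So the outcome is balanced.

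\emph{Measure.} Let $B$ be the set of $\tau$ for which the equivalence fails. We have shown that $B$ meets almost every line parallel to $\one$ in a countable set. By part 1, $B$ is defined by a first-order formula over the ordered field of real numbers, using $v$ and its first two derivatives restricted to $[0,m]$. Sets defined in this way from restricted analytic functions are subanalytic \citep{vdD86}, hence Borel. By Fubini's theorem, $B$ has measure zero. \qed

\section{Proof of Proposition \ref{p:hard}}\label{a:hard}

It is $\Pi_2^p$-hard to decide a sentence $\forall\xi_1\dots\xi_n\,\exists\eta_1\dots\eta_r\ \varphi$ with $\varphi$ in conjunctive normal form \citep{Wr76}. Let $\ell$ be its length. Let $\rho$ be a sufficiently small rational constant divided by $\ell$.

\emph{The game.} We name each group by the fraction of it that buys from $a$. The main group $\sigma$ has size $1$ and advantage $v_0=1-2\sigma$. For $|\delta|\le1$, every equilibrium has $\sigma=(1-\delta)/2$ and $v_0=\delta$. Each other group has an advantage of the form $v_0+f$. In this range of $\delta$, it chooses $a$ if $f>0$ and $b$ if $f<0$. The \emph{logical} groups are as follows.
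\begin{itemize}
\item For $0\le l\le n$, a group $\xi_l$ with $f=v_0/\rho-2^{-l}-\sum_{l'<l}2^{-l'}\xi_{l'}$.
\item For $1\le l\le r$, two groups $\eta_l^{\pm}$ with $f=\eta_l^{\pm}-\eta_l^{\mp}-\frac12$. At most one of the two fractions can be positive, and each of $(0,0)$, $(1,0)$, $(0,1)$ satisfies their equilibrium conditions.
\item For each clause, a group with $f=\xi_0-\frac12-\Sigma$. Here $\Sigma$ is the sum of the literals of the clause, read as $\xi_l$, $1-\xi_l$, $\eta_l^+$ or $\eta_l^-$.
\end{itemize}
Each clause group has size $2\rho^2$. The other logical groups share equally a total size $\varepsilon=4^{-n}\rho^2/6$. Let $\mu=O(\ell\rho^2)$ be the total size of all logical groups, and add one last group of size $\mu$ with $f=1$. The data have polynomial length.

At $\delta=0$, let $\sigma=\frac12$, and put the logical groups at $b$ and the last group at $a$. This is a realizable regular split with $K=-\frac12$, and $\psi$ gives both firms the price $\bar p=1+2\mu$. Profits exceed $\frac12$. The outcome arises in a coherent SPE+ exactly when every deviation is deterred by some second-stage equilibrium.

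\emph{Deviations.} A firm that cuts by more than $1$ earns $O(\mu)$. A firm that raises by more than $1$ sells at most $2\mu$, and sells nothing unless $|\delta|\le\max_{i,x}|v_i(x)|=O(1/\rho)$. So it earns $O(\ell\rho)$. By the choice of $\rho$, neither deviation pays.

For $|\delta|\le1$, let $\Delta\ge0$ be the mass of logical consumers at $a$. If the deviator is $b$, it gains $-\delta^2/2-(\bar p-\delta)\Delta\le0$. If it is $a$, it gains
\[
(\bar p+\delta)\Delta-\delta^2/2 .
\]

Suppose the sentence is true. For $\delta\le2^{-n}\rho$, there is an equilibrium with $\Delta=0$. For larger $\delta$, choose pure best responses for $\xi_0,\dots,\xi_n$ in order, and let the groups $\eta_l^\pm$ encode an assignment that satisfies $\varphi$. All clause groups then choose $b$, so the gain is at most $3\varepsilon-4^{-n}\rho^2/2=0$.

Suppose the sentence fails at $\xi^*$, and let $a$ raise its price by
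\[
\delta=\rho\Big(1+\sum_{l=1}^n2^{-l}\xi^*_l+2^{-n-1}\Big)<2\rho .
\]
By induction on $l$, every equilibrium has $\xi_0=1$ and $\xi_l=\xi^*_l$. Declare $\eta_l$ true when $\eta_l^+>0$. Some clause is violated, and its group has $f=\frac12$. Hence $\Delta\ge2\rho^2>\delta^2/2$, and the deviation pays under every plan. \qed

\end{document}
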